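# The Exact Set of Impact Times and Impact Angles under Field-of-View and Input Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which pairs of impact time and impact angle a constant-speed vehicle can achieve against a stationary target in the plane. The lead angle is limited to $\sigma_{\max}<\pi/2$, the lateral acceleration is bounded and acts without lag, and the impact angle is counted with its winding. For each achievable angle, the achievable times form an interval. Every achievable pair is attained by an explicit two-parameter flight with at most five stages. The main step solves the nonconvex problem of finding the longest flight with a prescribed impact angle. For launches strictly inside both limits, a smooth input saturation model with bounded commands reaches exactly the interior of this set, apart from the straight flight. The corresponding three-dimensional set is also determined for head-on launches from at least 25 turn radii. There, prescribing a reachable impact direction does not reduce the largest impact time.

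**Keywords:** Impact time, Impact angle, Field-of-view constraints, Input saturation, Attainable set

## 1. Introduction

Coordinated arrival requires each vehicle to reach its destination at an assigned time, and often from an assigned direction. Both requirements are met by bending the trajectory. The bending is restricted by the available lateral acceleration and by the sensor's field of view (FOV). One therefore needs to know whether an assignment can be met at all before choosing a guidance law.

Impact time control was studied in [1] and combined with impact angle control in [2]. Later designs for the joint problem used deviated pursuit [3], look-angle shaping [4, 5], and nonlinear optimal control [6]. Impact angle laws respecting both look-angle and acceleration limits were given in [7, 8], with the time left free. In [9], necessary conditions were derived for minimum-effort impact time control under an FOV limit, with the angle left free. A three-dimensional FOV-constrained impact angle law appears in [10]. Closest to the present question, the achievable times and angles of one FOV-limited polynomial law were determined in [11]. An analysis of one law does not decide whether another could meet an assignment that it misses.

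Results that hold for all controls are available when one of the two limits is removed. With a curvature bound alone, shortest paths were found in [12], the boundary of the reachable set in [13], and the attainable lengths between two poses in [14]. These lengths can have a gap. With an FOV limit alone, shortest paths for vehicles that can turn in place consist of lines and logarithmic spirals [15, 16].

Singh, Kumar and Mukherjee [17] treated impact time under both limits. They appended an input saturation model to the kinematics and obtained large impact times by a multi-stage strategy built on deviated pursuit. This raises two questions. Can a fixed number of such stages achieve everything that the vehicle can achieve, even when the impact angle is also prescribed? How much is lost by passing the command through the saturation model? To our knowledge, the exact joint time–angle set under both limits, which is needed to answer them, has not been determined. The contributions are as follows.

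Firstly, we determine this set for every planar initial state and every $\sigma_{\max}<\pi/2$, and show that five stages suffice (Theorem 1). Secondly, for initial ranges of at least $8\sin\sigma_{\max}$ turn radii, we show that the largest impact time is exactly constant over an explicit interval of angles (Corollary 1). Thirdly, for launches strictly inside both limits, we show that the model of [17] loses only boundary points, provided the bound on its command may depend on the assignment (Theorem 2). Finally, we determine the three-dimensional set for head-on launches from at least 25 turn radii (Theorem 3).

## 2. Problem Formulation

Consider a vehicle with constant speed $V_M$ and lateral acceleration $|a_M|\le a_{\max}$ approaching a stationary target. Measure length in units of the turn radius $V_M^2/a_{\max}$ and time in units of $V_M/a_{\max}$, and put $u=a_M/a_{\max}$. The range $r$, line-of-sight (LOS) angle $\theta_L$, and lead angle $\sigma$ satisfy

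$$
\dot r=-\cos\sigma,\qquad \dot\theta_L=-\frac{\sin\sigma}{r},\qquad \dot\sigma=u+\frac{\sin\sigma}{r}. \tag{1}
$$

Fix $\sigma_{\max}\in(0,\pi/2)$ and write $s=\sin\sigma_{\max}$, $c=\cos\sigma_{\max}$.

**Definition 1.** An *admissible flight* is a solution of (1) from $(r_0,\sigma_0)$, with $u$ measurable, $|u|\le1$ and $|\sigma|\le\sigma_{\max}$, continued until $r=0$. Its duration $T$ is the *impact time*.

**Definition 2.** The *impact angle* is the real number $\Theta=\theta_L(0)-\theta_L(T)$.

Lemma 1 shows that $\sigma\to0$ at impact, so the final heading is $\theta_L(0)-\Theta$. A physical arrival direction corresponds to a class of angles modulo $2\pi$.

**Problem 1.** Find the set $\mathcal A$ of pairs $(T,\Theta)$ of admissible flights, and construct a flight for each pair in $\mathcal A$.

We assume throughout that

$$
|\sigma_0|\le\sigma_{\max},\qquad r_0>2|\sin\sigma_0|. \tag{2}
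$$

**Remark 1.** Assumption (2) excludes only trivial cases. By the Lipschitz bound in the proof of Lemma 1, no flight is admissible if $r_0<2|\sin\sigma_0|$. If equality holds, the only admissible flight is a single circular arc.

## 3. Main Results

We first represent flights as Lipschitz graphs in a convex planar region. The representation rests on the classical pedal formula for the curvature of a plane curve. Put

$$
x=\frac{r^2}{2},\qquad y=r\sin\sigma,\qquad q=\sqrt{2x-y^2}=r\cos\sigma,
$$

and let $(X,y_0)$ be the initial point. On $[0,X]$ define

$$
h_+=\min\{x,\ s\sqrt{2x},\ y_0+X-x\},\qquad h_-=\max\{-x,\ -s\sqrt{2x},\ y_0-X+x\}. \tag{3}
$$

Both functions are 1-Lipschitz and join $(0,0)$ to $(X,y_0)$. The first is concave, the second is convex, and (2) gives $h_-<h_+$ on $(0,X)$. Hence the region $\mathcal B$ between their graphs is convex.

In the order listed in (3), the pieces of each graph are called its *terminal side*, *FOV side*, and *launch side*. The last two may be absent. On an FOV side, $|\sigma|=\sigma_{\max}$ and $r\ge2s$. The words *inner* and *outer* refer to smaller and larger $x$.

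Let $\mathcal K$ be the set of 1-Lipschitz functions on $[0,X]$ with graph in $\mathcal B$. We call its elements *profiles*. It is compact in the uniform norm.

**Lemma 1.** *Admissible flights correspond one-to-one to profiles through $y=h(x)$ and $u=-h'(x)$. Every admissible flight has $\sigma\to0$ at impact. For $g,h\in\mathcal K$,*

$$
\Theta[g]-\Theta[h]=\int_0^X\!\!\int_{h(x)}^{g(x)}\frac{dy\,dx}{q^3},\qquad
T[g]-T[h]=\int_0^X\!\!\int_{h(x)}^{g(x)}\frac{y\,dy\,dx}{q^3}. \tag{4}
$$

*Proof.* Equation (1) gives $\dot x=-q<0$ and $\dot y=uq$. Thus $y$ is a 1-Lipschitz function of $x$. Its end values and the FOV limit place its graph in $\mathcal B$. Conversely, a profile defines an admissible flight through $\sigma=\arcsin(h/r)$ and $dt=-dx/q$. Since $|h|\le x$, we have $|\sin\sigma|\le r/2\to0$. Moreover,

$$
T[h]=\int_0^X\frac{dx}{\sqrt{2x-h^2}},\qquad \Theta[h]=\int_0^X\frac{h\,dx}{2x\sqrt{2x-h^2}}.
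$$

Differentiating the integrands in $h$ gives (4). All integrals converge, because $|y|\le x$ and $q\ge c\sqrt{2x}$ in $\mathcal B$. ∎

In particular, $T$ and $\Theta$ are continuous on $\mathcal K$. The angle increases strictly with $h$, and the time increases strictly with $|h|$. Write $T_\pm=T[h_\pm]$ and $\Theta_\pm=\Theta[h_\pm]$, so that every impact angle lies in $[\Theta_-,\Theta_+]$. The flights $h_\pm$ are the familiar turn–hold–turn maneuvers (compare [7, 8, 17]), and no novelty is claimed for them.

### 3.1. Five-Stage Guidance Strategy

For $m\in[-1,1]$ and $k\in\mathbb R$, define the *chord profile*

$$
h_{m,k}(x)=\max\bigl\{h_-(x),\ \min\{h_+(x),\ mx+k\}\bigr\}. \tag{5}
$$

If the line $y=mx+k$ misses the interior of $\mathcal B$, this profile is $h_+$ or $h_-$. Otherwise the line cuts a single chord from $\mathcal B$. Since $|m|\le1$, the outer end of the chord is not on a terminal side, and its inner end is not on a launch side. The flight therefore has at most five stages:

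1. a turn at maximum acceleration;
2. deviated pursuit with $|\sigma|=\sigma_{\max}$;
3. an arc with constant acceleration $u=-m$;
4. deviated pursuit with $|\sigma|=\sigma_{\max}$;
5. a turn at maximum acceleration.

The switching ranges solve quadratic equations. Each stage contributes to $T$ and $\Theta$ in closed form. Index its inner and outer ends by 1 and 2. A pursuit stage contributes $(r_2-r_1)/c$ to $T$ and $\pm\tan\sigma_{\max}\ln(r_2/r_1)$ to $\Theta$. On a stage of slope $m\ne0$, the vector $(1-my,|m|q)$ rotates at rate $|m|$. Its contributions are therefore

$$
\Delta=\frac1{|m|}\Bigl[\arg\bigl(1-my+i|m|q\bigr)\Bigr]_1^2\quad\text{to }T,\qquad m\Delta+\sigma_1-\sigma_2\quad\text{to }\Theta. \tag{6}
$$

For $m=0$, the same holds with $\Delta=q_2-q_1$.

For fixed $m$, the profile $h_{m,k}$ increases continuously from $h_-$ to $h_+$ as $k$ increases. Hence exactly one chord profile of slope $m$ has a given angle $\theta\in[\Theta_-,\Theta_+]$. Denote it by $h^{m,\theta}$, and put

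$$
\tau(m,\theta)=T[h^{m,\theta}].
$$

Uniqueness and compactness show that $h^{m,\theta}$ and $\tau$ are continuous in $(m,\theta)$.

**Lemma 2.** *Every profile with angle $\theta$ has time at least $\tau(0,\theta)$. The function $\tau(\cdot,\theta)$ is nonincreasing on $[-1,0]$ and nondecreasing on $[0,1]$.*

*Proof.* If $g$ and $h$ have the same angle, then for any constant $y_*$, (4) gives

$$
T[g]-T[h]=\int_0^X\!\!\int_{h(x)}^{g(x)}\frac{y-y_*}{q^3}\,dy\,dx.
$$

For $h=h_{0,k}$, take $y_*=k$. The inner integral is nonnegative, since $h(x)$ is the point of $[h_-(x),h_+(x)]$ nearest to $k$.

For $0\le m<m'$, take $h=h^{m,\theta}$ and $g=h^{m',\theta}$, and let their lines cross at $(x_*,y_*)$. Wherever the profiles differ, $g>h\ge y_*$ if $x>x_*$, and $g<h\le y_*$ if $x<x_*$. The inner integral is again nonnegative. Negative slopes follow by reflection. ∎

### 3.2. Attainable Set for Planar Engagements

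The upper bound on the time is harder. A flight can be lengthened by weaving between the two FOV limits, or by leaving one limit and returning to it. Excluding these maneuvers requires some identities for saturated arcs.

**Lemma 3.** *Consider a segment in $\mathcal B$ of slope $\varepsilon=\pm1$, with $0<x_1<x_2$ and duration $\Delta$. Then $\Delta<\pi$. Put $S=\sin\Delta$ and $\nu=\tan(\Delta/2)$, and define, along the segment,*

$$
M=\int q^{-3}\,dx,\qquad \lambda=\frac1M\int yq^{-3}\,dx.
$$

*Then*

$$
M=\frac{S}{q_1q_2},\quad q_2-q_1=(1-\varepsilon\lambda)S,\quad y_1=\lambda-\varepsilon\nu q_1,\quad y_2=\lambda+\varepsilon\nu q_2, \tag{7}
$$

$$
3\varepsilon\int(y-\lambda)q^{-5}\,dx=-\frac{\nu S(q_2-q_1)}{q_1^2q_2^2}. \tag{8}
$$

*Proof.* Let $\phi\in[0,\Delta]$ be reversed time, so that $dx=q\,d\phi$, and put $z=1-\varepsilon y$. Then $q'=z$ and $z'=-q$. Since $q>0$, it follows that $\Delta<\pi$ and

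$$
Sq=q_1\sin(\Delta-\phi)+q_2\sin\phi.
$$

The variable $\xi=q_2\sin\phi/(Sq)$ runs from 0 to 1, with $d\xi=q_1q_2\,d\phi/(Sq^2)$. This gives $M$. The second identity in (7) follows from $\int zq^{-2}d\phi=q_1^{-1}-q_2^{-1}$. The last two follow from $Sz_1=q_2-q_1\cos\Delta$ and $Sz_2=q_2\cos\Delta-q_1$.

The identity $S^2=\sin^2\phi+\sin^2(\Delta-\phi)+2\cos\Delta\sin\phi\sin(\Delta-\phi)$ reads

$$
\frac1{q^2}=\frac{\xi^2}{q_2^2}+\frac{(1-\xi)^2}{q_1^2}+\frac{2\xi(1-\xi)\cos\Delta}{q_1q_2}.
$$

Hence $3\int q^{-4}d\phi=M\bigl(q_1^{-2}+q_2^{-2}+\cos\Delta/(q_1q_2)\bigr)$. The left side of (8) equals

$$
3(1-\varepsilon\lambda)\int q^{-4}d\phi-(q_1^{-3}-q_2^{-3})=(q_1^{-1}-q_2^{-1})\frac{\cos\Delta-1}{q_1q_2}.
$$

Since $1-\cos\Delta=\nu S$, this proves (8). ∎

Dividing the last two identities in (7) by $q_1$ and $q_2$ gives

$$
\tan\sigma_1=\frac{\lambda}{q_1}-\varepsilon\nu,\qquad \tan\sigma_2=\frac{\lambda}{q_2}+\varepsilon\nu. \tag{9}
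$$

Call a segment of slope $\pm1$ joining the two FOV sides a *full reversal*. Its ends satisfy $(r_2^2-r_1^2)/2=s(r_1+r_2)$. Together with (9), this gives

$$
r_2=r_1+2s,\qquad \lambda=0,\qquad \Delta=2\sigma_{\max}. \tag{10}
$$

By (6), a full reversal contributes nothing to $\Theta$.

**Theorem 1.** *Consider the planar engagement (1) under assumption (2). Then*

$$
\mathcal A=\Bigl\{(T,\theta):\ \Theta_-\le\theta\le\Theta_+,\quad \tau(0,\theta)\le T\le\max\{\tau(-1,\theta),\tau(1,\theta)\}\Bigr\}. \tag{11}
$$

*Every pair in $\mathcal A$ is attained by a chord profile (5), and hence by a flight with at most five stages.*

*Proof.* Continuity of $\tau$ in $m$ shows that chord profiles attain every pair on the right of (11). Lemma 2 gives the lower bound. It remains to prove the upper bound.

**Step 1: reduction to finitely many arcs.** Let $\mathcal K_N$ consist of the profiles whose graph is covered by $\partial\mathcal B$ and at most $N$ closed segments of slope $\pm1$ contained in that graph. Passing to limits of these segments shows that $\mathcal K_N$ is compact.

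The union of the $\mathcal K_N$ is dense in $\mathcal K$. To see this, approximate a profile by a zigzag of slopes $\pm1$ and truncate it as in (5). Since $\tau$ is continuous, it suffices to prove the upper bound in each $\mathcal K_N$.

Let $h$ maximize $T$ on $\mathcal K_N\cap\{\Theta=\theta\}$. A *free arc* is a maximal segment of its graph that has slope $\pm1$ and meets the interior of $\mathcal B$. By convexity, only the ends of a free arc can lie on $\partial\mathcal B$. These ends have $0<x<X$. A profile in $\mathcal K_N$ with at most one free arc is a chord profile of slope $\pm1$. We therefore suppose that $h$ has at least two free arcs, and seek a contradiction.

**Step 2: first and second variations.** Let the free arcs lie on the lines $y=\varepsilon_ix+k_i$. Near an upper end of a free arc, $h$ is the minimum of $h_+$ and the lines of the one or two free arcs ending there. Near a lower end, it is the corresponding maximum with $h_-$. The lines meet these neighbors transversally. The same local formulas therefore define a profile in $\mathcal K_N$ for all nearby values of the $k_i$.

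By (4), $T$ and $\Theta$ are $C^1$ functions of the $k_i$, with

$$
\partial_{k_i}\Theta=M_i>0,\qquad \partial_{k_i}T=\lambda_iM_i.
$$

Maximality forces all the $\lambda_i$ to have a common value $\lambda$. Keep this value fixed, and put

$$
G_i=\partial_{k_i}(T-\lambda\Theta)=\int_{\text{arc }i}(y-\lambda)q^{-3}\,|dy|.
$$

The ends of the arcs, and hence the $G_i$, are locally Lipschitz in the $k_i$ and have one-sided directional derivatives, denoted by $\delta$. At fixed $y$, we have $\partial_kq^{-3}=3\varepsilon q^{-5}$. Thus (7) and (8) give, for each arc,

$$
\delta G=\nu\left[-\frac{S(q_2-q_1)}{q_1^2q_2^2}\,\delta k+\frac{\delta y_1}{q_1^2}+\frac{\delta y_2}{q_2^2}\right]. \tag{12}
$$

Move two consecutive arcs $i,j$ along the $C^1$ curve $\Theta=\theta$, with initial tangent $(\delta k_i,\delta k_j)=\pm(1/M_i,-1/M_j)$. At parameter $\eta>0$, the time has changed by $Q\eta^2/2+o(\eta^2)$, where $Q=\delta k_i\,\delta G_i+\delta k_j\,\delta G_j$. Maximality requires

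$$
Q\le0\quad\text{for both choices of sign.} \tag{13}
$$

An end that is not shared by the two moving arcs slides along a fixed curve. If that curve has one-sided slope $\mu$, then $\delta y=\beta\,\delta k$ with $\beta=\mu/(\mu-\varepsilon)$. The curve is either a line of slope $-\varepsilon$ or an FOV side. Therefore

$$
\beta=\begin{cases}
1/2,&\text{along a line},\\[2pt]
s/(r+s),&\text{along an FOV side, at an inner end},\\[2pt]
-s/(r-s),&\text{along an FOV side, at an outer end}.
\end{cases} \tag{14}
$$

Both FOV values are less than $1/2$, since $r\ge2s$.

**Step 3: no two free arcs share an end.** Suppose that $P_1P_2$ and $P_2P_3$ are free arcs, with $x_1<x_2<x_3$. After reflection, we may assume that $P_2$ is the lower end of both. By (7) at $P_2$, they have the same $\nu$, and hence the same $S$. Also,

$$
q_3-q_1=(1+\lambda)S+(1-\lambda)S=2S.
$$

If $P_2\in\partial\mathcal B$, it lies in the relative interior of an FOV side, because a free arc cannot end on a side of its own slope. In that case, choose the sign in (13) so that the displacement of the intersection of the two lines does not point out of $\mathcal B$. In all cases, both ends at $P_2$ then follow this intersection to first order. Hence

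$$
\delta y_2=\frac{\delta k_i+\delta k_j}{2},\qquad |\delta k_i+\delta k_j|=\frac{q_2(q_3-q_1)}{S}=2q_2.
$$

Substitution in (12) gives

$$
Q=\nu\left[-2+(\beta_1+\beta_3)\frac{q_2^2}{S^2}+2\right]=\frac{\nu q_2^2}{S^2}(\beta_1+\beta_3).
$$

By (14), this is positive if $P_3$ is not on an FOV side.

If $P_3$ is on an FOV side, then $\sigma_3=\sigma_{\max}$. By (9), the condition $\sigma_1\le\sigma_{\max}$ gives $\lambda\le0$, while $\sigma_2\ge-\sigma_{\max}$ gives $\lambda\ge0$. Thus $\lambda=0$, both arcs are full reversals, and $r_3=r_1+4s$. Consequently,

$$
\beta_1+\beta_3\ge\frac{s}{r_1+s}-\frac{s}{r_1+3s}>0.
$$

In either case, (13) is violated.

**Step 4: the two innermost free arcs.** Every free arc now has both ends on $\partial\mathcal B$. Call the two innermost ones I and II. After reflection, arc I has slope $+1$ and arc II has slope $-1$, and between them $h=h_+$.

Arc I cannot end on the upper terminal side, and arc II cannot begin on the upper launch side. Their upper ends therefore lie inside the upper FOV side, at ranges $2s<r_{\rm I}<r_{\rm II}$. Adding the two identities (9) for arc I shows that $\lambda\ge0$. By (12), $Q=H_{\rm I}+H_{\rm II}$, where for each arc

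$$
H=\frac{\nu}{S^2}\Bigl[-S(q_2-q_1)+\beta_1q_2^2+\beta_2q_1^2\Bigr]. \tag{15}
$$

**Step 5: the case $\lambda>0$.** For either arc, let $r$ be the range at its upper end and $\bar q$ the value of $q$ at its lower end. Put

$$
\omega=s-c\nu,\qquad C=\cos(\sigma_{\max}-\Delta),\qquad Z=\sin(\sigma_{\max}-\Delta).
$$

Then $S=sC-cZ$, and (7) gives

$$
\lambda=r\omega,\qquad \bar q=rC-\varepsilon S=(r-\varepsilon s)C+\varepsilon cZ. \tag{16}
$$

Since $\lambda>0$ and $r_{\rm I}<r_{\rm II}$, we have $\nu_{\rm I}<\nu_{\rm II}<\tan\sigma_{\max}$. By (9), neither lower end is on an FOV side, so $\beta=1/2$ at both.

The lower end of arc I thus lies on $y=-x$. By (7) and (16), its height is $rZ+1-\cos\Delta$. This is negative, so $Z<0$ and $\Delta_{\rm I}>\sigma_{\max}$. Hence

$$
\nu_0:=\tan\frac{\sigma_{\max}}2<\nu_{\rm I}<\nu_{\rm II}<\tan\sigma_{\max}. \tag{17}
$$

Inserting (14) and (16) in (15) yields

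$$
\begin{aligned}
H&=\frac{\nu}{S^2}\left[-\varepsilon Scr+\frac{c^2r^2}{2}+\varepsilon\bar q\left(S-\frac{s\bar q}{r-\varepsilon s}\right)\right]\\
&=\frac{\nu cr}{S^2}\left[-\varepsilon(S+CZ)+c\left(\frac r2-\frac{Z^2}{r-\varepsilon s}\right)\right],
\end{aligned}
$$

where we used $S-s\bar q/(r-\varepsilon s)=-rcZ/(r-\varepsilon s)$. The last parenthesis is positive, since $r>2s$ and $|Z|<s$. The half-angle formulas give $S+CZ=sc+S^2\omega^2/\nu$. Therefore

$$
H>-\varepsilon c\lambda f(\nu),\qquad f(\nu)=s-c\nu+\frac{sc\,(1+\nu^2)^2}{4\nu(s-c\nu)}.
$$

The function $f$ is convex on $(0,\tan\sigma_{\max})$, because its last term is the square of a positive convex function divided by a positive concave function.

At $\nu_0$ we have $s-c\nu_0=\nu_0$. The last term of $f$ then equals $c/s$, and its logarithmic derivative is

$$
\frac{4\nu_0}{1+\nu_0^2}-\frac{1-c}{\nu_0}=2s-s=s.
$$

Thus $f'(\nu_0)=-c+c=0$, and $f$ is nondecreasing to the right of $\nu_0$. By (17),

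$$
Q>c\lambda\bigl(f(\nu_{\rm II})-f(\nu_{\rm I})\bigr)\ge0,
$$

which contradicts (13).

**Step 6: the case $\lambda=0$.** By (9), both arcs are full reversals. Slide them inward while keeping $\Theta$ fixed. This is possible because moving arc I inward increases $\Theta$, whereas moving arc II inward decreases it. By (10), $T$ does not change, so the profile remains a maximizer.

The arcs cannot meet, by Step 3. We may therefore continue until the inner end of arc I has range $2s$.

For a full reversal with the FOV values of $\beta$, the bracket in (15) is

$$
-4s^2c^2+\frac{sc^2\bigl((r_1+2s)^2-r_1^2\bigr)}{r_1+s}=0.
$$

Hence $H_{\rm II}\ge0$. Under a further inward motion, the inner end of arc I moves along the terminal side. Its coefficient $\beta_1$ is then $1/2$ rather than $1/3$, so $H_{\rm I}>0$. This again contradicts (13).

The maximizer therefore has at most one free arc, which proves the upper bound. ∎

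**Remark 2.** A flight for an assigned pair can be found by two nested bisections. The inner one adjusts $k$ to match the angle. The outer one adjusts $m$ on $[0,1]$ or $[-1,0]$ to match the time. Both searches are monotone, by Lemmas 1 and 2. Several vehicles with assigned angles can arrive together exactly when their time intervals in (11) have a common point.

### 3.3. Time Cost of a Prescribed Impact Angle

The launch sides meet the curves $y=\pm s\sqrt{2x}$ at the ranges

$$
r_\pm=\sqrt{r_0^2\pm2y_0+s^2}-s .
$$

Suppose that $r_\pm\ge2s$. Let $\Delta_\pm$ be the durations of the launch turns, given by (6), and put $\ell_\pm=\sigma_{\max}\mp\sigma_0-\Delta_\pm$. Then

$$
T_\pm=\Delta_\pm+\frac{r_\pm-2s}{c}+2\sigma_{\max},\qquad
\pm\Theta_\pm=\ell_\pm+\tan\sigma_{\max}\ln\frac{r_\pm}{2s}+\sigma_{\max}. \tag{18}
$$

**Corollary 1.** *Let $r_0\ge8s$ and $w=2\sigma_{\max}+\tan\sigma_{\max}\ln2$. For every $\theta$ with $\Theta_-+w\le\theta\le\Theta_+-w$, the largest impact time equals*

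$$
\max\{T_+,T_-\}-2(\tan\sigma_{\max}-\sigma_{\max}). \tag{19}
$$

*Proof.* Since $|y_0|\le sr_0$, we have $r_0-2s\le r_\pm\le r_0$. Consider the chord profile of slope $+1$ whose chord is a full reversal with inner range $r_1\in[2s,r_+-2s]$. By (10), its time is $T_+-2s/c+2\sigma_{\max}$, independently of $r_1$. Its angle is

$$
\ell_++\tan\sigma_{\max}\ln\frac{2s\,r_+}{r_1(r_1+2s)}-\sigma_{\max}.
$$

At $r_1=2s$, this equals $\Theta_+-w$. At $r_1=r_+-2s$, it equals

$$
\Theta_-+\ell_++\ell_-+\tan\sigma_{\max}\ln\frac{r_-}{r_+-2s}\le\Theta_-+w,
$$

because $\ell_++\ell_-\le2\sigma_{\max}$ and $r_0/(r_0-4s)\le2$. Hence $\tau(1,\theta)=T_+-2(\tan\sigma_{\max}-\sigma_{\max})$ on the stated interval. Reflection gives the same formula for $\tau(-1,\theta)$ with $T_-$. Now apply Theorem 1. ∎

### 3.4. Attainable Set with the Input Saturation Model

Chord flights have jumps in acceleration. In [17], the acceleration is instead a state driven by a command $u^c$:

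$$
\dot u=(1-u^n)u^c-\rho u,\qquad n\ge2\text{ even},\quad\rho>0. \tag{20}
$$

As in [17], the command is required to be bounded, but its bound is not fixed in advance.

**Theorem 2.** *Assume (2), $|\sigma_0|<\sigma_{\max}$, and $|u(0)|<1$. The pairs attained by admissible flights of (1) and (20) with bounded commands are exactly the interior points of $\mathcal A$, together with $(r_0,0)$ when $\sigma_0=u(0)=0$. Every interior point is attained by a flight that satisfies both limits strictly and has $\sigma=u=0$ on a final time interval.*

*Proof.* **Necessity.** For a bounded command, (20) makes $|u|$ decrease whenever it is close enough to 1. Hence $\sup|u|<1$, as observed in [17, Theorem 1]. If the profile vanishes identically, the flight is straight and $\sigma_0=u(0)=0$.

Otherwise, let $[0,x_1]$ be the largest initial interval on which $h=0$. Just beyond $x_1$, there is an interval on which $h$ is nonconstant and $|h|<s\sqrt{2x}$. All sufficiently small multiples of a smooth perturbation $\varphi$ supported there are admissible. They give

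$$
\delta\Theta=\int\varphi q^{-3}dx,\qquad \delta T=\int h\varphi q^{-3}dx.
$$

These functionals are linearly independent, since $h$ is nonconstant. The inverse function theorem places $(T,\Theta)$ in the interior of $\mathcal A$.

**Sufficiency.** Let $\mathcal K^\circ$ be the convex set of smooth profiles that vanish near 0 and satisfy

$$
\sup|h'|<1,\qquad h'(X)=-u(0),\qquad |h|<s\sqrt{2x}\quad(x>0).
$$

Each is produced by the bounded command $u^c=(\dot u+\rho u)/(1-u^n)$.

This set is dense in $\mathcal K$. Given $h\in\mathcal K$ and a small $\eta>0$, the profile $g=(1-\eta)h+\eta y_0x/X$ has Lipschitz constant below 1, and $|g|\le s'\sqrt{2x}$ for some $s'<s$. Approximate $g'$ in $L^1$ by a smooth function of modulus below 1 that has the same integral, vanishes near 0, and equals $-u(0)$ at $X$. Its primitive satisfies the strict FOV bound for $r\le2s$ because of its slope, and for $r\ge2s$ because it is uniformly close to $g$.

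By compactness of $\mathcal K$, a finite partition of unity now gives continuous maps $\Pi:\mathcal K\to\mathcal K^\circ$ arbitrarily close to the identity.

Let $(T_d,\theta_d)$ be interior to $\mathcal A$. By Theorem 1, there are $\varepsilon=\pm1$ and $\eta>0$ such that

$$
\tau(0,\theta)<T_d<\tau(\varepsilon,\theta)\qquad\text{for }|\theta-\theta_d|\le\eta.
$$

For $m$ between 0 and $\varepsilon$, and for these $\theta$, consider

$$
(m,\theta)\longmapsto\bigl(T[\Pi h^{m,\theta}]-T_d,\ \Theta[\Pi h^{m,\theta}]-\theta_d\bigr).
$$

If $\Pi$ is close enough to the identity, each component has opposite signs on the corresponding opposite edges of this rectangle. The Poincaré–Miranda theorem states that a continuous map with this property has a zero. That zero gives the required flight. ∎

### 3.5. Extension to Three-Dimensional Head-On Engagements

In space, let $\mathbf p$ be the position relative to the target, with $\mathbf v=\dot{\mathbf p}$, $|\mathbf v|=1$, and $|\dot{\mathbf v}|\le1$. The lead angle is the angle between $\mathbf v$ and the LOS vector $\mathbf e=-\mathbf p/r$. It is again limited to $\sigma_{\max}$.

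The vehicle can now bend the path of $\mathbf e$ on the unit sphere without changing its lead angle. The next lemma supplies the paths we need.

**Lemma 4.** *Let $0<b<\pi/2$, $0\le\ell\le\min\{b,1/24\}$, and $L\ge b+\tan b\,\ln(12/\sin b)$. For each $\psi\in[0,\min\{L,\pi\}]$, there is a $C^1$, piecewise smooth curve of length $L$ on the unit sphere whose ends are at distance $\psi$. It is geodesic over its first $b$ and last $\ell$ units of length, and its geodesic curvature is at most $\sqrt3/\sin b$ in modulus.*

*Proof.* The permitted curvature functions form a convex set, on which the distance between the ends is continuous. It therefore suffices to attain the distances 0 and $\min\{L,\pi\}$. If $L\le\pi$, a geodesic attains the latter. Circles of angular radius $\alpha\in[\alpha_0,\pi/2]$ are permitted, where $\alpha_0=\arctan(\sin b/\sqrt3)\le\pi/6$.

Follow a geodesic for length $b$, go the long way around a tangent circle of radius $\alpha$, and return to the start along the other tangent. This closed curve has length

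$$
2b+2(\pi-\chi)\sin\alpha,\qquad \tan\chi=\frac{\tan b}{\sin\alpha}.
$$

At $\alpha=\pi/2$, the length is $2\pi$. At $\alpha_0$, we have $\chi\ge\max\{\pi/3,b\}$, so the length $L_0$ is at most $\min\{2b+2.42\sin b,\ 3\pi/2\}$. Maximizing over $\sin b$ gives

$$
\ln\sin b+2.42\cos b\le\ln\sin b+2.42-1.21\sin^2b\le1.92-\tfrac12\ln2.42<\ln12-1.
$$

Hence $L\ge b+\tan b\,(1+2.42\cos b)\ge L_0$. This supplies a closed curve whenever $L\le2\pi$.

Suppose that $b\ge70^\circ$. Then $L>5\pi/2$. Start with the closed curve of length $L_0$, or with half a great circle. The missing length is at least $\pi$, so it is a sum of numbers in $[\pi,2\pi]$. Insert full circles of these lengths after the first $b$ units. This gives the distances 0 and $\pi$.

Suppose now that $b<70^\circ$, so that $\alpha_0<1/2$. From a point $E$, follow a geodesic for length $\pi/2$. Turn right on a circle of radius $\alpha_0$ through a central angle $\zeta\in[0,2\pi]$. Then turn left on a circle of the same radius until the tangent points toward $-E$, and follow that tangent to $-E$.

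Both circles lie within $3\alpha_0$ of the first circle's center. Their distance from $\pm E$ is thus at least $\pi/2-3\alpha_0>1/24$. The exit point is therefore unique and depends continuously on $\zeta$, and the final geodesic is longer than $\ell$.

Choose the left turning angle continuously, starting from 0. It is positive for small $\zeta>0$. It cannot vanish for $0<\zeta<2\pi$, because only one point of the right circle has its tangent directed toward $-E$. The total length thus varies continuously from $\pi$ to at least $\pi+2\pi\sin\alpha_0$.

Adding full turns gives curves with antipodal ends of every length at least $\pi$. Prefixing half a great circle gives closed curves of every length at least $2\pi$. ∎

**Theorem 3.** *Consider a three-dimensional engagement with $\sigma_0=0$ and $r_0\ge25$. An impact direction making the angle $\psi\in[0,\pi]$ with the initial velocity is attainable at time $T$ if and only if*

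$$
\psi\le\Theta_+\qquad\text{and}\qquad \tau(0,\psi)\le T\le T_+. \tag{21}
$$

*Proof.* **Necessity.** Put $y=|\mathbf p\times\mathbf v|$ and $q=-\mathbf p\cdot\mathbf v$. Differentiating $y^2=r^2-q^2$ gives $y\dot y=q\,\mathbf p\cdot\dot{\mathbf v}$. Since $\dot{\mathbf v}\perp\mathbf v$, we have $|\mathbf p\cdot\dot{\mathbf v}|\le y$, and so $|\dot y|\le q$ almost everywhere. The flight therefore has a nonnegative profile $h\in\mathcal K$, and $T=T[h]\le T_+$.

The path of $\mathbf e$ has length $\Theta[h]$ and joins the initial and final velocities. Hence $\psi\le\Theta[h]\le\Theta_+$. For $k\ge0$, we have $h_{0,k}=\min\{h_+,k\}$, so $\tau(0,\cdot)$ is strictly increasing on $[0,\Theta_+]$. Lemma 2 now gives $T\ge\tau(0,\psi)$.

**Sufficiency.** By rotational symmetry, only $\psi$ matters. If $T=r_0$, then $\psi=0$ and the straight flight suffices. Otherwise choose $b\in(0,\sigma_{\max}]$ so that $g=\min\{h_+,\sqrt{2x}\sin b\}$ has time $T$, and put $L=\Theta[g]$.

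Suppose first that $\psi\ge L$. For each $b'\in[b,\sigma_{\max}]$, exactly one profile of the form $\min\{h_+,\sqrt{2x}\sin b',k\}$ with $k\ge0$ has time $T$. It depends continuously on $b'$. At $b'=b$, its angle is $L$. At $b'=\sigma_{\max}$, it is a chord profile of slope 0, and its angle is at least $\psi$ by (21). Some planar flight in this family therefore has angle $\psi$.

Suppose next that $\psi<L$. The profile $g$ is the upper profile (3) for the FOV limit $b$. Its launch turn ends at a range of at least 24. Since $\dot\sigma\ge1$ during that turn, the LOS moves through an angle $\ell\le(1-\cos b)/24$. During the terminal turn, the LOS moves through the angle $b$. By (18), $L$ satisfies the hypothesis of Lemma 4.

Keep $r(t)$ and $\sigma(t)$ from $g$, and let $\mathbf e$ traverse the curve of Lemma 4 backward at speed $\sin\sigma/r$. Then $\mathbf p=-r\mathbf e$ has unit speed and lead angle $\sigma$. If $\kappa$ is the geodesic curvature of the curve, differentiation gives

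$$
|\dot{\mathbf v}|^2=\left(\dot\sigma-\frac{\sin\sigma}{r}\right)^2+\frac{\kappa^2\sin^4\sigma}{r^2}.
$$

On the two turns, $\kappa=0$ and this equals 1. On the pursuit stage, it is at most $4\sin^2b/r^2\le1$. The flight is therefore admissible, has duration $T$, and arrives at the angle $\psi$. ∎

## 4. Numerical Studies

We evaluate the formulas for the vehicle data of [17]: $V_M=250$ m/s, $a_{\max}=20g$, and an initial range of 10 km. This range is $31.4$ turn radii. The entries of Table 1 come directly from (18) and (19), and involve no simulation.

**Table 1.** Limits for two planar engagements.

| $\sigma_{\max}$ | $\sigma_0$ | $[\Theta_-,\Theta_+]$ (rad) | $T_+$ (s) | Angles in Corollary 1 (rad) | Largest time at these angles (s) |
|---|---|---|---|---|---|
| $80^\circ$ | $60^\circ$ | $[-16.8,\ 17.1]$ | 219 | $[-10.0,\ 10.4]$ | 208 |
| $30^\circ$ | $0^\circ$ | $[-2.51,\ 2.51]$ | 45.98 | $[-1.06,\ 1.06]$ | 45.85 |

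The first row is a scenario of [17], whose upper bound $r_0/(V_M\cos\sigma_{\max})$ evaluates to 230 s. The interval in Corollary 1 is longer than $2\pi$, so every planar arrival direction is attainable at about 208 s.

In the second row, no planar flight arriving within $60^\circ$ of the initial heading lasts longer than 45.85 s. In three dimensions, every direction within $143^\circ$ of it is attainable at 45.98 s.

## 5. Conclusions

For a constant-speed vehicle and a stationary target, we have determined all planar pairs of impact time and impact angle compatible with an acceleration bound and an FOV limit below $\pi/2$. A single constant-acceleration arc, inserted between saturated turns and deviated pursuit stages, attains every pair that any guidance law can attain. For launches strictly inside the limits, the input saturation model reaches all interior pairs with bounded commands. For head-on launches in space from at least 25 turn radii, every reachable direction admits the full maximum time, so the loss in (19) is specific to planar flight.

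Autopilot lag, a bound on the command fixed in advance, moving targets, and other three-dimensional launches are not covered.
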